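# Multi-Layer Sparse Coding with Gaussian Dictionaries: the Price of the Holistic Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layer sparse model, an $s$-sparse representation in $\mathbb R^m$ must also produce $\ell$ zeros in the intermediate layers. This confines it to one of $N$ subspaces of dimension $d=s-\ell$. Aberdam, Sulam and Elad showed that an oracle knowing the subspace has error proportional to $d$, and conjectured a similar bound for their constrained pursuit. We determine how much of this gain any estimator can obtain, in the worst case over signals whose amplitude signal-to-noise ratio is at least $\rho$. We assume fixed depth, Gaussian inner dictionaries of comparable widths, an effective dictionary with the restricted isometry property, small $s/m$, $d=o(s)$, and a fixed share of the zeros in the first layer. When $\log N/\log\rho=o(s)$, the minimax squared error at noise variance $\sigma^2$ has order $\sigma^2(1+q\log(m/q))$, where
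$$q=d-1+\big\lfloor (1+o(1))\log N/\log\rho\big\rfloor .$$
For bounded $q$ and $m$ polynomial in $s$, we also find the constant, up to the restricted isometry factor. The error is then a staircase, with steps of height $2\sigma^2\log m$ at $\rho=N^{(1+o(1))/h}$, $h=1,2,\dots$. For fixed $d$, the conjectured error is therefore attainable uniformly only at an exponentially large signal-to-noise ratio. The lower bounds hold even if the intermediate co-supports are revealed.

## 1. Introduction

The multi-layer sparse model [1, 2] describes a signal by a chain of representations, $x=D_1\gamma_1$, $\gamma_1=D_2\gamma_2$, and so on down to $\gamma_k$. Aberdam, Sulam and Elad [3] observed that the zeros of the intermediate representations act as analysis constraints on the deepest one. With generic dictionaries, $s$ non-zeros in $\gamma_k\in\mathbb R^m$ and $\ell$ intermediate zeros leave only $d=s-\ell$ degrees of freedom.

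This suggests a large gain in denoising. The holistic oracle of [3], which knows all the supports, has squared error of order $\sigma^2d$ instead of $\sigma^2s$. Their guarantee without an oracle rests on a bound for the constrained Lasso [4], and has order $\sigma^2\max\{s-\ell,\ell\}\log m$ for normalized atoms. A footnote in [3, Section 7.2] conjectures that the maximum can be replaced by $s-\ell$. The experiments there show a gain that grows with the signal-to-noise ratio (SNR).

In this work we ask how many of the $\ell$ constraints can be exploited at a given SNR. The answer involves the number $N$ of subspaces in the model. For Gaussian inner dictionaries, under the assumptions of Section 3.2 and in the worst case over signals, about $\log N/\log\rho$ constraints are lost at amplitude SNR $\rho$. We prove this whenever that number is $o(s)$, with a lower bound for all estimators and a matching upper bound.

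The loss has a geometric cause. Among exponentially many subspaces, some contain a vector that nearly satisfies $h$ extra constraints, to precision about $N^{-1/h}$. Many other subspaces pass close to such a vector, and noise of that relative size makes them indistinguishable.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, and Section 5 derives them from two propositions whose proofs are in the appendices. We conclude in Section 6.

### 1.1. Notations

We write $D_{(i,j)}=D_i\cdots D_j$, an empty product being the identity. A superscript $S$ selects entries of a vector or columns of a matrix. The norm $\|\cdot\|$ is Euclidean or spectral. For a matrix $M$ with $t$ columns, $\tau_1(M)\le\dots\le\tau_t(M)$ are the square roots of the eigenvalues of $M^\top M$. A *standard* matrix has independent $\mathcal N(0,1)$ entries.

Limits are taken as $s\to\infty$, and *w.h.p.* means with probability tending to one over the dictionaries. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the depth $k$ and on the number $\beta$ below. Finally,
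$$K(q)=q\log(m/q),\qquad K(0)=0 .$$

## 2. Background

### 2.1. The Synthesis and Analysis Models

The minimax error for denoising an $s$-sparse vector in $\mathbb R^m$ is $(2+o(1))\sigma^2s\log(m/s)$ when $s/m\to0$ [5, 6]. Guo, Weng and Maleki [7] refined this theory by limiting the signal strength from above. A limit from below, which is what we impose, brings almost nothing in the synthesis model. One large entry satisfies it and leaves the other $s-1$ free.

For the analysis model, the closest result is that of Giryes, Plan and Vershynin [8]. They showed that few measurements cause exponential noise amplification even when the subspaces are lines, so dimension alone does not govern the error. Their argument rescales a global packing to an unfavorable amplitude. It does not describe a well-conditioned observation at a prescribed high SNR, where only local structure matters.

### 2.2. Ill-Conditioned Sub-Matrices

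Rademacher and Shu [9] showed that a tall Gaussian matrix has exponentially ill-conditioned square sub-matrices. Shmalo [10] found the exact exponent, by a second moment argument with one reserved row. Wen, Häggblom and Yang [11] used several reserved rows to treat $a\times b$ matrices with i.i.d. sub-Gaussian entries of bounded density and a fixed aspect ratio. They proved that the worst sub-matrix with $b+h-1$ rows has least singular value $\binom ab^{-(1+o(1))/h}$, provided $h\log b=o(b)$.

Our exponent has the same origin, and we borrow the device of reserving rows. Here, however, both rows and columns are selected, and the rows come from dependent matrix products. Moreover, one small singular value does not determine the estimation error. We must also control the rest of the spectrum and construct a large cluster of signals at a single scale.

## 3. The Multi-Layer Sparse Coding Model

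### 3.1. Model and Risk Definitions

Let $D_i\in\mathbb R^{m_{i-1}\times m_i}$, $m=m_k$, $\gamma=\gamma_k$ and $\gamma_i=D_{(i+1,k)}\gamma$.

**Definition 3.1** (model). Given a sparsity $s$ and co-sparsities $\ell_1,\dots,\ell_{k-1}$, let
$$\mathcal M=\{\gamma\in\mathbb R^m:\ \|\gamma\|_0\le s,\ \ \|\gamma_i\|_0\le m_i-\ell_i\ \text{ for }1\le i<k\}.$$
Put $\ell=\sum_i\ell_i$ and $d=s-\ell$.

Let $\Omega$ be the matrix with $\Omega\gamma=(\gamma_1,\dots,\gamma_k)$. For a set $Z$ of intermediate indices, let $\Phi_Z$ consist of the corresponding rows of $\sqrt m\,\Omega$. A pair $\pi=(Z,S)$ defines a subspace and a set of forced zeros of $\Omega\gamma$:
$$V_\pi=\{\gamma:\operatorname{supp}\gamma\subseteq S,\ \Phi_Z\gamma=0\},\qquad \Lambda(\pi)=Z\sqcup S^c .$$
We write $\Delta(\pi,\pi')=|\Lambda(\pi')\setminus\Lambda(\pi)|$.

We call $Z$ a *co-support* if it has $\ell_i$ indices in layer $i$, and $\pi$ a *pattern* if in addition $|S|=s$. As in [3], $\mathcal M$ is the union of the $V_\pi$ over all
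$$N=\binom ms\prod_{i<k}\binom{m_i}{\ell_i}$$
patterns.

We observe $y=A\gamma+\sigma z$, where $A=D_{(1,k)}$ and $z\sim\mathcal N(0,I)$.

**Definition 3.2** (risk at SNR $\rho$). For $\rho>1$, let
$$\mathcal M(\rho)=\{\gamma\in\mathcal M:\|\gamma\|\ge\rho\sigma\sqrt s\},\qquad R(\rho)=\inf_{\hat\gamma}\sup_{\gamma\in\mathcal M(\rho)}\mathbb E\|\hat\gamma(y)-\gamma\|^2 .$$
The estimator knows the dictionaries and all the parameters.

### 3.2. Assumptions

Fix $k\ge2$ and $\beta>1$. We assume the following throughout.

1. The widths satisfy $m/\beta\le m_i\le\beta m$ for $1\le i<k$, and $s\le c_0m$ for a sufficiently small $c_0=c_0(k,\beta)$.
2. The co-sparsities satisfy $\ell_1\ge s/\beta$ and $1\le d=o(s)$.
3. The matrices $D_2,\dots,D_k$ are independent, and $D_i$ has i.i.d. $\mathcal N(0,1/m_{i-1})$ entries.
4. For some $\delta\le1/2$ and all $2s$-sparse $u$, we have $(1-\delta)\|u\|^2\le\|Au\|^2\le(1+\delta)\|u\|^2$.

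The condition $d=o(s)$ describes the regime in which the oracle gain $s/d$ is unbounded. The assumptions give $\log N\asymp s\log(m/s)$.

Our statements hold simultaneously for all $D_1$ satisfying the last assumption, so $D_1$ may be designed after seeing the other dictionaries. A normalized Gaussian $D_1$ with $Cs\log(m/s)$ rows qualifies w.h.p. If all $m_i\ge m$, a left inverse of $D_{(2,k)}$ gives $\delta=0$.

## 4. The Recovery Error Revisited

Our first result gives the order of the risk.

**Theorem 4.1** (effective dimension). *Under the assumptions of Section 3.2, suppose that $\xi=\log N/\log\rho$ is $o(s)$. Fix $\eta\in(0,1)$ and put*
$$q_\pm=d-1+\lfloor(1\pm\eta)\xi\rfloor .$$
*Then w.h.p.*
$$c\,\sigma^2\big(1+K(q_-)\big)\ \le\ R(\rho)\ \le\ C\sigma^2\big(1+K(q_+)\big).$$

For example, let $d=1$, $m\asymp s$ and $1\ll\log\rho\ll s$. Then
$$R(\rho)\asymp\sigma^2s\,\frac{\log\log\rho}{\log\rho}.$$
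The oracle error is of order $\sigma^2$, yet the best attainable error falls roughly as the reciprocal of the SNR *in decibels*.

Little can be gained at lower SNR. The risk is non-increasing in $\rho$, so if $\log\rho=O(\log(m/s))$, the theorem gives $R(\rho)\ge\varepsilon_s\sigma^2s\log(m/s)$ w.h.p. for every sequence $\varepsilon_s\to0$.

At the other extreme, the individual constraints become visible.

**Theorem 4.2** (the staircase). *Under the assumptions of Section 3.2, let $d$ be fixed and $m\le s^\beta$. Suppose that $\log N/\log\rho\to\xi_0\in[0,\infty)\setminus\{1,2,\dots\}$, and put $q=d-1+\lfloor\xi_0\rfloor$. Then w.h.p.*
$$\frac{1-o(1)}{1+\delta}\ \le\ \frac{R(\rho)}{\sigma^2(1+2q\log m)}\ \le\ \frac{1+o(1)}{1-\delta}.$$

In both theorems, the lower bound is proved on signals that share one co-support $Z$, which depends on the dictionaries. It therefore applies to an estimator that is given $\Phi_Z$. This includes the last step of the Holistic Pursuit after a flawless co-support search.

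**Corollary 4.3** (the price of the oracle). *Under the assumptions of Section 3.2, fix $\eta\in(0,1)$. The following hold w.h.p.*

1. *Let $d\le\sqrt s$. If $\log\rho\ge\eta\log N/d$, then $R(\rho)=O(\sigma^2d\log m)$. If $\log\rho=o(\log N/d)$, then $R(\rho)/(\sigma^2d\log m)\to\infty$.*
2. *Let $d=1$. Then $R(\rho)\le C\sigma^2$ for $\rho\ge N^{1+\eta}$, and $R(\rho)\ge c\sigma^2\log m$ for $\rho\le N^{1-\eta}$.*
3. *Let $d\ge2$. Then $R(\rho)/(\sigma^2d)\to\infty$, however large $\rho$ is.*

*Proof.* In the first claim of part 1 we have $q_+=O(d)$. For the second claim, increase $\rho$ until $\xi=\omega d$, where $\omega\to\infty$ and $\omega\le s^{1/4}$. With slack $1/2$ in Theorem 4.1, this gives $K(q_-)\ge c\,\omega d\log m$. Part 2 follows from monotonicity and the theorem with slack $\eta/2$. Part 3 follows from $K(d-1)/d\to\infty$. ∎

Part 1 identifies the SNR at which the error conjectured in [3] becomes uniformly attainable. That conjecture refers to side conditions from [4], and we do not claim that our signals satisfy them. Rather, any conditions under which it is true must exclude these instances of the Gaussian model, whatever algorithm is used.

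Our results are asymptotic, but one experiment in [3] gives a sense of scale. With $m_1=100$, $m_2=50$, $\ell_1=10$ and $s=11$, the value $\rho=N$ is about 476 dB.

## 5. Theoretical Analysis

### 5.1. The Upper Bound

Above the SNR $N^{1/h}$, patterns that differ from the true one in $d+h-1$ or more places can be ruled out. Appendix B proves the following consequence.

**Proposition 5.1.** *Fix $\eta>0$. Let $1\le h=o(s)$, $q=d+h-2$ and $\rho\ge N^{(1+\eta)/h}$. Then w.h.p.:*

*(a) Least squares over $\mathcal M$ satisfies $\mathbb E\|\hat\gamma-\gamma\|^4\le C\sigma^4(1+K(q))^2$ for all $\gamma\in\mathcal M(\rho)$.*

*(b) If $d,h$ are fixed and $m\le s^\beta$, then $R(\rho)\le(1+o(1))\sigma^2(1+2q\log m)/(1-\delta)$.*

### 5.2. The Lower Bound

Below that SNR we construct signals that share
$$t=\ell+1-h$$
support positions and differ in $q$ further ones. There are two settings, and $t+q\le s$ in both.

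- **Case I.** Either $1\le q=h=o(s)$, or $h=0$ and $q=d-1\ge1$. We set $p=1$.
- **Case II.** The integers $d$ and $h\ge0$ are fixed, $q=d+h-1\ge1$, and $m\le s^\beta$. We set $p=\lceil\log^2m\rceil$.

The parameter $p$ is used in Appendices C and D, which prove the next statement.

**Proposition 5.2.** *Fix $\eta\in(0,1)$. Let $\rho\le N^{(1-\eta)/h}$, with no restriction if $h=0$. W.h.p. there is a co-support $Z$ such that the minimax risk over $\mathcal M(\rho)\cap\ker\Phi_Z$ is at least*
$$c\sigma^2K(q)\ \text{ in Case I},\qquad \frac{(2-o(1))\,\sigma^2q\log m}{1+\delta}\ \text{ in Case II}.\tag{5.1}$$

### 5.3. Combining the Bounds

The set $\mathcal M(\rho)$ contains a half-line, and the minimax risk for a normal mean on a half-line equals the variance. Hence
$$R(\rho)\ge\sigma^2/(1+\delta).\tag{5.2}$$

*Proof of Theorem 4.1.* For the upper bound, use Proposition 5.1(a) with $h=\lfloor(1+\eta)\xi\rfloor+1$. For the lower bound, put $h=\lfloor(1-\eta)\xi\rfloor$. The two options in Case I, together with (5.2), give
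$$R(\rho)\ge c\sigma^2\max\{1,K(h),K(d-1)\}.$$
Concavity gives $K(q_-)\le K(h)+K(d-1)$. ∎

*Proof of Theorem 4.2.* Take $\eta$ sufficiently small. Apply Proposition 5.1(b) with $h=\lfloor\xi_0\rfloor+1$, and Case II with $h=\lfloor\xi_0\rfloor$. If $q=0$, use (5.2) in place of Case II. ∎

## 6. Conclusions

In the Gaussian multi-layer model studied here, the worst-case recovery error is governed by $s-\ell+\log N/\log\rho$. The intermediate zeros lower the dimension of each subspace, as found in [3], but the subspaces are so numerous that the full gain appears only at a very high SNR.

These results do not limit what can be achieved on a randomly drawn signal, and our estimators use exhaustive search. The exact constant for growing $q$, efficient estimators with the same worst-case error, and convolutional dictionaries are left open.

## Appendix A. Separation of the Subspaces

### A.1. Standard Estimates

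Let $G$ be a standard $a\times b$ matrix with $a\ge b\ge2$, and let $h=a-b+1$.

- **(G1)** Its singular values lie in $\sqrt a\pm(\sqrt b+u)$ with probability at least $1-2e^{-u^2/2}$ [12].
- **(G2)** $\mathbb P(\tau_1(G)\le u)\le(e\sqrt a\,u/h)^h$. If $h\ge3$, then $\mathbb E\|G^\dagger\|_F^2=b/(h-2)$. See [13] and [14, Appendix A].
- **(G3)** If $a=b$ and $i\le b/2$, then $ci/\sqrt b\le\tau_i(G)\le Ci/\sqrt b$ with probability at least $1-Ce^{-ci^2}$ [15].

Since $\log N\ge s\log(m/s)$, we also have
$$(Cm/j)^j\le N^{C'\alpha\log(1/\alpha)}\qquad\text{for }1\le j\le\alpha s,\ \alpha\le\tfrac12 .\tag{A.1}$$
In particular, the left side is $N^{o(1)}$ when $j=o(s)$. At most $(Cm/j)^{2j}$ patterns lie within $\Delta$-distance $j$ of a given one.

### A.2. Reduction to Standard Matrices

Put $F=D_{(3,k)}$ and $G=\sqrt{m_{k-1}}\,D_k$. Then $\Phi_Z=B_ZG$, where $B_Z$ depends only on $D_2,\dots,D_{k-1}$. For $|Z|\le2s$, the proof below shows that $B_Z$ has full row rank almost surely. Thus
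$$\Psi_Z=(B_ZB_Z^\top)^{-1/2}B_ZG$$
is standard, is independent of $D_2,\dots,D_{k-1}$, and has the same kernel as $\Phi_Z$.

**Lemma A.1.** *W.h.p. $\|\Omega\|\le C$, $\|Fu\|\asymp\|u\|$ for all $2s$-sparse $u$, and $\|\Phi_Zu\|\asymp\|\Psi_Zu\|$ for all $u$ and all $|Z|\le2s$.*

*Proof.* By (G1), $\|D_i\|\le C$ for all $i\ge2$, which gives the first claim.

Consider $D_i$ or $D_i^\top$, with a fixed set of at most $2s$ rows deleted, acting on an independent subspace of dimension at most $2s$. By (G1), it preserves norms up to constants except with probability $e^{-cm}$. For small $c_0$, this survives a union bound over all supports and all $Z$. Applying it layer by layer gives the second claim.

For the third, let $a=(a_1,\dots,a_{k-1})$ be supported on $Z$. Then $B_Z^\top a=\sqrt{m/m_{k-1}}\,b_{k-1}$, where
$$b_1=a_1,\qquad b_i=a_i+D_i^\top b_{i-1}.$$
The vector $b_{i-1}$ ranges over a subspace of dimension at most $2s$ that is independent of $D_i$. Outside $Z$, the vectors $b_i$ and $D_i^\top b_{i-1}$ agree. Hence $\|b_{i-1}\|\le C\|b_i\|$, and then $\|a_i\|\le C\|b_i\|$. It follows that $\|B_Z^\top a\|\asymp\|a\|$. ∎

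### A.3. Few Entries Can Be Small

**Lemma A.2.** *For every $\eta>0$ there is $\alpha>0$ with the following property. Fix at most $N$ pairs $\pi=(Z,S)$ with $s/2\le|S|\le s$ and $|S|-|Z|=p\ge1$. Let $h\ge1$ and $j=p+h-1\le\alpha s$. Then w.h.p., for every such $\pi$, every $\gamma\in V_\pi$, and every set $E$ of $j$ indices outside $\Lambda(\pi)$,*
$$\|(\Omega\gamma)^E\|\ge N^{-(1+\eta)/h}\|\gamma\| .$$
*Consequently, if $\gamma'\in V_{\pi'}$ and $\Delta(\pi,\pi')\ge j$, then*
$$\|\gamma-\gamma'\|\ge cN^{-(1+\eta)/h}\|\gamma\| .\tag{A.2}$$

*Proof.* Add the intermediate indices of $E$ to $Z$ and remove its deepest indices from $S$, obtaining $Z^+$ and $S^-$. The standard matrix $\Psi_{Z^+}^{S^-}$ has $h-1$ more rows than columns.

For small $\alpha$, there are at most $N^{1+\eta/3}$ choices of $(\pi,E)$. By (G2), w.h.p. all these matrices have least singular value at least
$$u=\frac{h}{e\sqrt{2s}}\,N^{-(1+2\eta/3)/h}.$$
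Let $a=\|(\Omega\gamma)^E\|$, and let $v$ be $\gamma$ with its entries outside $S^-$ set to zero. Then $\|v-\gamma\|\le a$, so Lemma A.1 gives
$$cu(\|\gamma\|-a)\le\|\Phi_{Z^+}v\|\le C\sqrt m\,a .$$
Thus $a\ge c(h/m)N^{-(1+2\eta/3)/h}\|\gamma\|$, and (A.1) absorbs the factor $ch/m$.

For (A.2), choose $E\subseteq\Lambda(\pi')\setminus\Lambda(\pi)$ and use $\|\Omega\|\le C$. ∎

## Appendix B. The Upper Bound Proof

We prove Proposition 5.1. Apply Lemma A.2 to all patterns, with $p=d$, $j=q+1$ and slack $\eta/2$. Fix $\gamma\in V_\pi\cap\mathcal M(\rho)$.

### B.1. Least Squares

Let $\hat\gamma\in V_{\hat\pi}$ minimize $\|y-A\gamma'\|$ over $\mathcal M$. Let $\chi_{\pi'}$ be the norm of the projection of $z$ onto $A(V_{\pi'}+\mathbb R\gamma)$, so that
$$\mathbb P\big(\chi_{\pi'}>\sqrt{d+1}+u\big)\le e^{-u^2/2}.\tag{B.1}$$
Comparing the residuals of $\hat\gamma$ and $\gamma$ gives $\|A(\hat\gamma-\gamma)\|\le2\sigma\chi_{\hat\pi}$. Hence $\|\hat\gamma-\gamma\|\le3\sigma\chi_{\hat\pi}$.

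If $\Delta(\pi,\hat\pi)>q$, then (A.2) and (A.1) give
$$\|\hat\gamma-\gamma\|\ge cN^{\eta/(2h)}\sigma\sqrt s\ge30\sigma\sqrt{\log N}$$
for large $s$. This forces $\max_{\pi'}\chi_{\pi'}\ge10\sqrt{\log N}$. By (B.1) and a union bound, this event contributes $o(\sigma^4)$ to the fourth moment.

Otherwise, $\hat\pi$ is one of at most $e^{CK(q)}$ patterns. Since $d\le q+1$, a union bound over these proves (a).

If $q=0$, then outside the exceptional event $\hat\gamma$ is the oracle estimator on the line $V_\pi$. Its risk is at most $\sigma^2/(1-\delta)$, which proves (b) in this case.

### B.2. The Constant

Let $q\ge1$ be fixed. Fix $\theta>0$, draw an independent copy $z'$ of $z$, and form
$$y_1=y+\sigma z'/\theta,\qquad y_2=y-\theta\sigma z' .$$
These observations are independent, and $y_2$ has noise variance $\sigma_2^2=(1+\theta^2)\sigma^2$.

Compute the least squares estimate from $y_1$. To avoid measurability issues, round it within distance $\sigma$ to a countable subset of $\mathcal M$, and call the result $\tilde\gamma$. The SNR has changed only by a constant factor, so the proof of (a) gives $\mathbb E\|\tilde\gamma-\gamma\|^4=O_\theta(\sigma^4\log^2m)$.

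Let $\Theta$ be the intersection of $\mathcal M$ with the closed ball of radius $\sigma\log m$ about $\tilde\gamma$. Apply to $y_2$ a minimax estimator for $\Theta$, with values in that ball. The event $\gamma\notin\Theta$ contributes at most
$$\frac{4\,\mathbb E\|\tilde\gamma-\gamma\|^4}{\sigma^2\log^2m}=O_\theta(\sigma^2)$$
to the risk.

Suppose that $\gamma\in\Theta$. If $V_{\pi'}$ meets $\Theta$, the entries of $\Omega\gamma$ on $\Lambda(\pi')$ have magnitude at most $C\sigma\log m$. By Lemma A.2, at most $q$ entries outside $\Lambda(\pi)$ are this small. Thus $\Lambda(\pi')$, which has $m-d$ elements, lies in a fixed set of at most $m-d+q$ elements. At most $(m+q)^q$ subspaces therefore meet $\Theta$.

Take any prior on $\Theta$, and let $\gamma'$ be drawn from it. Conditioning on the subspace and using the capacity of a $d$-dimensional Gaussian channel bounds the mutual information:
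$$I(\gamma';y_2)\le q\log(m+q)+\tfrac d2\log(1+C\log^2m)=(1+o(1))\,q\log m .$$
The derivative of the mutual information with respect to the inverse noise variance is half the Bayes risk for $A\gamma'$, and this risk is non-increasing [16]. It is therefore at most $2\sigma_2^2I(\gamma';y_2)$.

A Bayes risk equals half the mean squared distance between two independent posterior draws. Their difference is $2s$-sparse, so the Bayes risk for $\gamma'$ is at most $2\sigma_2^2I(\gamma';y_2)/(1-\delta)$.

On the compact set $\Theta$, the minimax risk is the supremum of the Bayes risks [6, Chapter 4]. Averaging the estimator over $z'$ cannot increase its risk. Letting $\theta\to0$ slowly proves (b). ∎

## Appendix C. A Cluster of Hard Signals

Take $h,q,p,t$ from Section 5.2 and write $K=K(q)$. Note that $K/q\to\infty$.

Call an $\ell\times t$ matrix $M$ *regular* if it has full rank and its singular values satisfy the following, for fixed constants $c,C$. In Case I,
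$$\tau_2\ge\frac{c}{K\sqrt t},\qquad \tau_i\ge\frac{ci}{\sqrt t}\ \ (i\ge\sqrt K),\qquad \tau_i\le\frac{C(i+h)}{\sqrt t}\ \ (\sqrt K\le i\le t/4).$$
In Case II,
$$cp/\sqrt t\le\tau_2\le\tau_p\le Cp/\sqrt t .$$

**Lemma C.1.** *Let $M$ be a fixed regular matrix and $W$ a standard $\ell\times(m-t)$ matrix. With probability $1-o(1)$, uniformly in $M$, the following holds for every $A$ satisfying Assumption 4. The lower bound (5.1) applies to the $s$-sparse vectors in $\ker[M\ W]$ of norm at least*
$$c\sigma\sqrt{sq}\,(q/s)^2/\tau_1(M).\tag{C.1}$$
*If $h=0$, this norm may be replaced by any finite number.*

We first parametrize the kernel, and then prove the lemma in each case.

### C.1. The Kernel

Let $v_1,\dots,v_t$ be the right singular vectors of $M$. Rotate the rows so that the last $t-1$ correspond to the left singular vectors for $\tau_2,\dots,\tau_t$ and, if $h\ge1$, the first corresponds to $\tau_1$. This splits $W$ into independent standard blocks: $W_0$ with $h$ rows, and $W_1$ with rows indexed by $2,\dots,t$.

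For $w$ supported on the last $m-t$ coordinates, define
$$Lw=w-\sum_{i\ge2}\tau_i^{-1}(W_1w)_i\,v_i,\qquad \gamma_0=v_1/\tau_1 .$$
If $w$ is $q$-sparse and
$$W_0w=-e_1,\tag{C.2}$$
then $\gamma_0+Lw$ is an $s$-sparse vector in the kernel. Since $Lw\perp\gamma_0$, its norm is at least $\|\gamma_0\|$. When $h=0$, condition (C.2) is void and $\gamma_0$ may be any multiple of $v_1$.

For a fixed diagonal matrix $\Sigma$, with probability at least $1-2e^{-K}$, every $2q$-sparse unit vector $w$ satisfies
$$\Big|\,\|\Sigma W_1w\|^2-\|\Sigma\|_F^2\,\Big|\le C\big(\sqrt K\,\|\Sigma\|\,\|\Sigma\|_F+K\|\Sigma\|^2\big).\tag{C.3}$$
This is Bernstein's inequality, applied on a $1/4$-net of the unit sphere of each support. The nets have $e^{O(K)}$ points in total.

### C.2. Case I

**Many sparse solutions.** We claim that w.h.p. (C.2) has at least $e^{K/5}$ solutions that are $q$-sparse, with norms at most $C/\sqrt q$ and mutual distances at least $c/\sqrt q$.

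Suppose first that $q=h\ge1$. Let $g$ be the first row of $W_0$, and $W'$ the remaining rows. W.h.p. the set $\mathcal I=\{j:1\le g_j\le2\}$ has at least $m/10$ elements. Condition on $g$.

Call a $2q$-subset of $\mathcal I$ *good* if it supports a non-negative, $q$-sparse unit vector $u\in\ker W'$ with at least $q/2$ entries exceeding $c_1/\sqrt q$. By Wendel's theorem [17], the convex hull of $2q$ standard Gaussian points in $\mathbb R^{q-1}$ contains the origin with probability at least $1/2$. Carathéodory's theorem then supplies a non-negative kernel vector on $q$ of them.

On each $q$-subset, the kernel of $W'$ is a uniformly random line. Represent it by a Gaussian vector, and distinguish whether the norm of that vector exceeds $5\sqrt q$. The condition on the entries fails with probability at most
$$e^{-8q}+2^q(5c_1)^{q/2}\le4^{-q-1}$$
for small $c_1$. There are at most $4^q$ such subsets, so each $2q$-set is good with probability at least $1/4$.

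The fraction of good sets is a U-statistic of order $2q$ in the columns of $W'$. Its variance is at most $2q/|\mathcal I|=o(1)$ [18], so it exceeds $1/5$ w.h.p.

For a good set, put $w=-u/\langle g,u\rangle$. This solves (C.2), and $\langle g,u\rangle\asymp\sqrt q$. Thus $\|w\|\le C/\sqrt q$, and at least $q/2$ entries have magnitude at least $c/q$. If $h=0$, regard every $2q$-set of the last $m-t$ coordinates as good, and put the value $1/q$ on $q$ of its elements.

The fraction of $2q$-sets that meet a given one in more than $q/4$ elements is at most
$$4^q(20q/m)^{q/4}=e^{-(1/4-o(1))K}.$$
A greedy choice gives $e^{K/5}$ good sets with intersections of size at most $q/4$. Their vectors prove the claim.

**Separation.** Put $\lambda^2=1+t/K$. We claim that $\|Lw\|\ge c\lambda\|w\|$ for all $2q$-sparse $w$.

Let $C_1$ be a large constant. If $C_1K>t/5$, the claim follows from $\|Lw\|\ge\|w\|$. Otherwise, apply (C.3) to the projection onto the indices $2\le i\le C_1K$. These entries of $W_1w$ have energy at least $K\|w\|^2$, and the corresponding $\tau_i$ are at most $CK/\sqrt t$. This proves the claim.

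**Localization.** Measure lengths in units of $\lambda/\sqrt q$. For a small constant $\theta$, split each $Lw$ into its component along the $v_i$ with $i\le\theta K$, and a remainder.

The matrix $\Sigma=\operatorname{diag}(\tau_i^{-1})_{i>\theta K}$ satisfies
$$\|\Sigma\|^2\le\frac{Ct}{(\theta K)^2},\qquad \|\Sigma\|_F^2\le \frac{Ct}{\theta K}.$$
By (C.3), all the remainders have length $O_\theta(1)$.

Now apply (C.3) to the projection onto $i\le\theta K$. It shows that the first components lie in an ellipsoid with semi-axes $CK^2$ for $i<\sqrt K$, and $CK/i$ for $i\ge\sqrt K$. By comparing volumes, an ellipsoid with semi-axes $a_i\ge1$ is covered by $\prod_i3a_i$ unit balls. Here the logarithm of that number is at most
$$\sqrt K\log(CK^2)+\theta K\log(C/\theta)\le K/10$$
for small $\theta$. One ball therefore captures $e^{K/10}$ of our vectors. The corresponding points $\gamma_0+Lw$ have all their mutual distances of order $\lambda/\sqrt q$.

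**Testing.** Multiply these points by $c_2\sigma\sqrt{Kq}/\lambda$. For small $c_2$, the Kullback–Leibler divergences between their observations are at most $K/40$. Fano's inequality shows that every test errs with average probability at least $1/2$. The risk is thus at least $c\sigma^2K$.

Finally, $K/\lambda^2=K^2/(K+t)\ge q^2/(2s)$, so the norms satisfy (C.1).

### C.3. Case II

Let $\Sigma=\operatorname{diag}(\tau_i^{-1})_{i\ge2}$ and $\lambda^2=1+\|\Sigma\|_F^2\le Ct^2$. Regularity gives
$$\|\Sigma\|_F^2/\|\Sigma\|^2\ge cp\gg K .$$
By (C.3), $\|Lw\|=(1+o(1))\lambda\|w\|$ uniformly over $2q$-sparse $w$. The vectors $u_j=Le_j/\lambda$ therefore have norms $1+o(1)$ and pairwise inner products $o(1)$.

Since $q\ge h$, we can fix vectors $f_1,\dots,f_q$ that span $\mathbb R^h$ and sum to $-e_1$. Divide the columns of $W_0$ into $q$ nearly equal blocks. Let $\mathcal I_i$ index the columns of block $i$ within distance $1/\log m$ of $f_i$. If $h=0$, keep the whole block. W.h.p. $|\mathcal I_i|=m^{1-o(1)}$ for all $i$.

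Every $J=(j_1,\dots,j_q)\in\prod_i\mathcal I_i$ supports a solution of (C.2) whose entries are $1+o(1)$. Fix $\theta\in(0,1)$ and put
$$a^2=\frac{2(1-\theta)\sigma^2\log m}{1+\delta}.$$
Scaling by $a/\lambda$ yields kernel vectors
$$\gamma_J=\gamma_*+a\sum_iu_{j_i}+o(a),\qquad \gamma_*=a\gamma_0/\lambda .$$
Their norms are at least $c\sigma/(s\tau_1)$, which exceeds (C.1). Draw $J$ uniformly, as in the classical block prior for sparse means [6].

We may project any estimator onto the ball of radius $2a\sqrt q$ about $\gamma_*$, since this ball contains every $\gamma_J$. By near-orthogonality, the list
$$\mathcal L=\{j:\langle\hat\gamma-\gamma_*,u_j\rangle>\theta a\}$$
then has at most $5q/\theta^2$ elements.

Fix $i$ and condition on the other indices. Let $P_0$ be the law of the observation for the vector $\gamma_*+a\sum_{i'\ne i}u_{j_{i'}}$. This vector differs from $\gamma_J$ by an $s$-sparse vector of norm $(1+o(1))a$.

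Under the true law, the log-likelihood ratio against $P_0$ is Gaussian, with mean at most $(1-\theta+o(1))\log m$ and variance twice its mean. It exceeds $(1-\theta/2)\log m$ with probability $o(1)$. Changing measure to $P_0$ and averaging over $j_i$ gives
$$\mathbb P(j_i\in\mathcal L)\le o(1)+m^{1-\theta/2}\,\frac{5q}{\theta^2|\mathcal I_i|}=o(1).$$

With probability $1-o(1)$, none of the $q$ indices is listed. In that event,
$$\Big\langle\gamma_J-\hat\gamma,\sum_iu_{j_i}\Big\rangle\ge(1-\theta-o(1))\,qa,$$
and so $\|\gamma_J-\hat\gamma\|^2\ge(1-\theta-o(1))^2qa^2$. Letting $\theta\to0$ slowly completes the proof of Lemma C.1. ∎

## Appendix D. The Lower Bound Proof

We now prove Proposition 5.2. Put
$$\epsilon=\sqrt h\,N^{-(1-\eta/2)/h}\quad(h\ge1),\qquad \epsilon=0\quad(h=0).$$
By (A.1), $\epsilon/\sqrt h\to0$ when $h\ge1$. We seek a co-support $Z$ and a set $T$ of size $t$ such that $M=\Psi_Z^T$ is regular, $\tau_1(M)\le C\epsilon$, and the conclusion of Lemma C.1 holds with $W=\Psi_Z^{T^c}$.

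### D.1. Reserved Rows

Reserve the first $r=p+h-1$ rows of $D_2$, and rescale them to a standard matrix $\Gamma$. A *candidate* is a pair $\pi=(Z_0,T)$, where $|T|=t$ and $Z_0$ becomes a co-support $Z$ on adding the $r$ reserved indices. Since $r$ and $s-t$ are $o(s)$, the number of candidates lies between $N^{1-o(1)}$ and $N$.

The space $V_\pi$ has dimension $p$ and does not depend on $\Gamma$. Let $U_\pi$ be an orthonormal basis of $FV_\pi$. Then $X=\Gamma U_\pi$ is a standard $r\times p$ matrix. Say that $\pi$ *succeeds* if
$$\|X\|\le\epsilon\quad\text{in Case I},$$
$$\tau_1(X)\le\epsilon\ \text{ and }\ p^2\le\tau_2(X)\le\tau_p(X)\le3p^2\quad\text{in Case II}.$$
In Case I with $h=0$, nothing is reserved and every candidate succeeds.

The success probability $P$ is at least $N^{-1+\eta/2-o(1)}$. In Case I, this follows by inscribing a cube in the ball.

In Case II, require the last $p-1$ columns to be entrywise within $1$ of $2p^2I_{p-1}$, padded with zero rows. This has probability at least $e^{-Cp^5}=N^{-o(1)}$. Then require the first column to have norm at most $p$ within their span, and at most $\epsilon$ in its $h$-dimensional complement. This has conditional probability at least $N^{-1+\eta/2-o(1)}$, and the two requirements imply success.

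The number $Y$ of successful candidates thus has mean $\mu\ge N^{\eta/2-o(1)}$.

### D.2. The Second Moment

**Lemma D.1.** *$Y/\mu\to1$ in probability.*

*Proof.* For two candidates, let $\kappa=\|U_\pi^\top U_{\pi'}\|$. Given everything except $\Gamma$, both succeed with probability at most $\varphi(\kappa)P^2$, where
$$\varphi(\kappa)=\begin{cases}(1-\kappa^2)^{-h/2}&\text{in Case I},\\[2pt] (1-\kappa^2)^{-pr/2}e^{9\kappa p^5}&\text{in Case II}.\end{cases}$$

In Case I, one vector given the other is Gaussian with covariance $(1-\kappa^2)I$. By Anderson's inequality, centering it increases the probability of the ball, and rescaling gives the bound.

In Case II, the joint covariance has norm at most $1+\kappa$ and determinant at least $(1-\kappa^2)^{pr}$. Compare its density with the product density, using $\|X\|_F^2\le9p^5$ on success.

Fix a small $\alpha>0$. Let $\mathcal E$ be the event that
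$$1-\kappa^2\ge N^{-C/(\alpha s)}\qquad\text{whenever }\Delta(\pi,\pi')\ge\alpha s .$$
It does not depend on $\Gamma$. It holds w.h.p. by Lemma A.1 and by (A.2), applied to the candidates with $j=\lfloor\alpha s\rfloor$ and slack $1$. On $\mathcal E$, such pairs have $\varphi\le N^{o(1)}$, and in Case II even $\varphi\le e^{10p^5}$.

We split $\mathbb E[Y^2\mathbf 1_{\mathcal E}]$ over three kinds of pairs.

1. **Pairs with $\Delta<\alpha s$.** For small $\alpha$, (A.1) gives each candidate at most $N^{\eta/4}$ such partners. They contribute at most $N^{\eta/4}\mu=o(\mu^2)$.

2. **Pairs with $\Delta\ge\alpha s$, where $\pi'$ has fewer than $\alpha s$ first-layer rows outside $\pi$.** Assumption 2 gives $\binom{m_1-r}{\ell_1-r}\ge N^{c}$. For small $\alpha$, these pairs form a fraction at most $N^{-c/2}$ of all pairs. They contribute $o(\mu^2)$.

3. **Pairs where $\pi'$ has $j\ge\alpha s$ first-layer rows outside $\pi$.** Condition on everything except these rows of $D_2$. This fixes $FV_\pi$, while $FV_{\pi'}$ is a uniformly random $p$-dimensional subspace of a fixed $(p+j)$-dimensional space.

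For pairs of the third kind in Case I, $\kappa^2$ is stochastically dominated by a $\mathrm{Beta}(1/2,j/2)$ variable. Since $h=o(j)$,
$$\mathbb E\varphi(\kappa)\le\frac{\mathrm B(1/2,(j-h)/2)}{\mathrm B(1/2,j/2)}=1+o(1).$$
In Case II, choose the basis $U_{\pi'}$ uniformly. Concentration on the sphere, applied to each entry of $U_\pi^\top U_{\pi'}$, gives
$$\mathbb P(\kappa>s^{-1/4})\le2p^2e^{-c\alpha\sqrt s/p^2}=o(e^{-10p^5}).$$
Since $\varphi(s^{-1/4})\to1$, we again have $\mathbb E[\varphi(\kappa)\mathbf 1_{\mathcal E}]\le1+o(1)$.

Altogether, $\mathbb E[Y^2\mathbf 1_{\mathcal E}]\le(1+o(1))\mu^2$, while $\mathbb E[Y\mathbf 1_{\mathcal E}]=\mu\,\mathbb P(\mathcal E)$. Chebyshev's inequality finishes the proof. ∎

### D.3. Selecting a Regular Candidate

Suppose that some property has probability $1-o(1)$ given success, uniformly over candidates. The expected number of successful candidates without it is $o(\mu)$. By Lemma D.1, w.h.p. some successful candidate has it. We apply this observation to the intersection of the properties imposed below.

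Let $M_0=\Psi_{Z_0}^T$, a standard $(t-p)\times t$ matrix independent of $X$. On the event of Lemma A.1, every $u$ supported on $T$ satisfies
$$\|Mu\|^2\asymp\|M_0u\|^2+\|\Gamma Fu\|^2.\tag{D.1}$$
Success therefore implies $\tau_1(M)\le C\epsilon$. Interlacing also gives, for valid indices,
$$c\,\tau_i(M_0)\le\tau_i(M)\le C\tau_{i+r}(M_0).\tag{D.2}$$

**Case I.** Append an independent Gaussian row to $M_0$, obtaining a square standard matrix $G_0$. Then
$$\tau_{i-1}(G_0)\le\tau_i(M_0)\le\tau_i(G_0).$$
By (G2), $\tau_1(G_0)\ge1/(K\sqrt t)$ w.h.p. By a union bound, (G3) holds w.h.p. at $i=\lfloor t/2\rfloor$ and at all $\sqrt K-1\le i\le t/2$. These events are independent of success. Together with (D.2) and monotonicity in $i$, they make $M$ regular.

**Case II.** Let $\Pi=I-U_\pi U_\pi^\top$. We impose
$$\|M_0^\dagger\|\le C\sqrt t/p,\qquad \|M_0^\dagger\|_F\le\sqrt t,\qquad \tau_{p+r}(M_0)\le Cp/\sqrt t,$$
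$$\|\Gamma\Pi FM_0^\dagger\|_F\le p\,\|FM_0^\dagger\|_F ,$$
where vectors on $T$ are padded with zeros. The first three hold w.h.p. by (G2), (G3) and interlacing. The last fails with probability at most $r/p^2$, by Markov's inequality. All four are independent of $X$.

The upper bound on $\tau_p(M)$ follows from (D.2). To bound $\tau_2(M)$, note that success gives a hyperplane $V'\subset V_\pi$ on which $\|\Gamma Fu_0\|\ge cp^2\|u_0\|$. The vectors
$$u=u_0+u_1,\qquad u_0\in V',\quad u_1=M_0^\dagger g,$$
form a hyperplane of $\mathbb R^T$. If $\|Mu\|\le1$, then (D.1) gives $\|g\|\le C$, and hence $\|u_1\|\le C\sqrt t/p$. Moreover,
$$\|\Gamma Fu_1\|\le\|X\|\,\|Fu_1\|+\|\Gamma\Pi FM_0^\dagger\|\,\|g\|\le Cp\sqrt t .$$
Using (D.1) again, $\|\Gamma Fu_0\|\le Cp\sqrt t$, so $\|u_0\|\le C\sqrt t/p$. The min–max principle yields $\tau_2(M)\ge cp/\sqrt t$, and $M$ is regular.

### D.4. Completing the Argument

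For a fixed candidate, both $M$ and the success event are determined by $D_2,\dots,D_{k-1}$ and the columns of $D_k$ in $T$. The matrix $W=\Psi_Z^{T^c}$ is standard and independent of these. Thus, given success, the implication "if $M$ is regular, then the conclusion of Lemma C.1 holds" has probability $1-o(1)$. We add it to the properties imposed above.

W.h.p. some successful candidate has all these properties. Its hard signals are $s$-sparse and lie in $\ker\Phi_Z$, so they belong to $\mathcal M$. If $h=0$, their norms can be made arbitrarily large. If $h\ge1$, then (C.1), $q\ge h$ and (A.1) give
$$\frac{\|\gamma\|}{\sigma\sqrt s}\ge c\,(h/s)^2N^{(1-\eta/2)/h}\ge N^{(1-\eta)/h}\ge\rho .$$
They therefore lie in $\mathcal M(\rho)$, which proves Proposition 5.2. ∎

## References

[1] V. Papyan, Y. Romano, and M. Elad, *Convolutional neural networks analyzed via convolutional sparse coding*, J. Mach. Learn. Res., 18 (2017).

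[2] J. Sulam, V. Papyan, Y. Romano, and M. Elad, *Multi-layer convolutional sparse modeling: pursuit and dictionary learning*, arXiv:1708.08705.

[3] A. Aberdam, J. Sulam, and M. Elad, *Multi-layer sparse coding: the holistic way*, arXiv:1804.09788.

[4] G. M. James, C. Paulson, and P. Rusmevichientong, *Penalized and constrained regression*, manuscript, 2013, as cited in [3].

[5] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, *Maximum entropy and the nearly black object*, J. Roy. Statist. Soc. B, 54 (1992).

[6] I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, book draft.

[7] Y. Guo, H. Weng, and A. Maleki, *Signal-to-noise ratio aware minimaxity and higher-order asymptotics*, arXiv:2211.05954.

[8] R. Giryes, Y. Plan, and R. Vershynin, *On the effective measure of dimension in the analysis cosparse model*, arXiv:1410.0989.

[9] L. Rademacher and C. Shu, *The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes*, Math. Stat. Learn., 5 (2022).

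[10] Y. Shmalo, *Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem*, arXiv:2607.06249.

[11] S. Wen, C. E. Häggblom, and X. Yang, *Universality of smallest singular values of random row submatrices and phase retrieval problems*, arXiv:2611.06736.

[12] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.

[13] Z. Chen and J. J. Dongarra, *Condition numbers of Gaussian random matrices*, SIAM J. Matrix Anal. Appl., 27 (2005).

[14] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[15] S. J. Szarek, *Spaces with large distance to $\ell_\infty^n$ and random matrices*, Amer. J. Math., 112 (1990); and *Condition numbers of random matrices*, J. Complexity, 7 (1991).

[16] D. Guo, S. Shamai, and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005).

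[17] J. G. Wendel, *A problem in geometric probability*, Math. Scand., 11 (1962).

[18] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., 19 (1948).
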